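# A short proof of Liu's hybrid projection theorem for relaxed cocoercive mappings and strict pseudo-contractions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Y. Liu proved the strong convergence of a hybrid projection method to a common solution, assumed to exist, of a variational inclusion, a generalized equilibrium problem and a fixed point problem for finitely many strict pseudo-contractions in a Hilbert space. We give a short elementary proof. The two relaxed cocoercive mappings in the theorem are Lipschitz continuous, and the conditions on the step sizes make the inner part of each iteration a contraction towards any solution. The triangle inequality then bounds the error by a multiple of the distance between consecutive iterates.

## 1. Introduction

Let $H$ be a real Hilbert space. Given $B:H\to H$ and $M:H\to 2^H$, the variational inclusion problem asks for $p\in H$ with
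$$0\in Bp+Mp. \tag{1.1}$$
We write $VI(H,B,M)$ for its solution set. When $M$ is the normal cone mapping of a nonempty closed convex set, (1.1) is the classical variational inequality.

We use the following terms. Each inequality is required for all $x,y\in H$.

1. $G:H\to H$ is *relaxed $(\mu,\nu)$-cocoercive*, where $\mu,\nu>0$, if
$$\langle Gx-Gy,x-y\rangle\ge-\mu\|Gx-Gy\|^2+\nu\|x-y\|^2.$$
2. $M$ is *monotone* if $\langle u-v,x-y\rangle\ge0$ whenever $u\in Mx$ and $v\in My$. It is *maximal monotone* if, in addition, it has no proper monotone extension.
3. $T:H\to H$ is a *$k$-strict pseudo-contraction*, where $0\le k<1$, if
$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(I-T)x-(I-T)y\|^2.$$
Its set of fixed points is written $F(T)$.

Given $A:H\to H$ and $f:H\times H\to\mathbb R$, the generalized equilibrium problem (see [13]) asks for $p\in H$ with
$$f(p,y)+\langle Ap,y-p\rangle\ge0,\qquad\forall y\in H. \tag{1.2}$$
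We write $\Omega$ for its solution set. The usual assumptions are that, for all $x,y,z\in H$:

- (A1) $f(x,x)=0$;
- (A2) $f(x,y)+f(y,x)\le0$;
- (A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;
- (A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Liu [8, Theorem 3.1] approximated a common solution of (1.1), (1.2) and a fixed point problem for finitely many strict pseudo-contractions, with $A$ and $B$ relaxed cocoercive and Lipschitz continuous. The proof first shows that the iterates form a Cauchy sequence and that several residuals tend to zero. It then places the limit in each of the three solution sets. This takes the demiclosedness principle, a limiting argument based on (A1)–(A4), and a theorem on sums of maximal monotone mappings.

Liu's process is a shrinking projection method in the sense of Takahashi, Takeuchi and Kubota [14]. Such methods descend from Haugazeau [7]. General convergence principles were given by Bauschke and Combettes [2] for Haugazeau's method and by Chancelier [4] for the shrinking method. To apply them, one must still show that weak cluster points are solutions. Rates for Haugazeau-type methods under error bounds were studied by Pang [10] and by Combettes and Pokutta [5, Theorem 3.1].

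Saeidi [11] pointed out the strength of the assumptions on $A$ and $B$. A relaxed $(\mu,\nu)$-cocoercive, $s$-Lipschitz mapping with $\nu>\mu s^2$ is strongly monotone. Its projected forward step is a contraction for small step sizes, so its variational inequality has only one solution. Agarwal, Soori and O'Regan [1] (see also [12]) shortened convergence proofs for other algorithms by using the expansiveness of such a mapping, $\|Bx-By\|\ge(\nu-\mu s^2)\|x-y\|$. This is the closest earlier simplification known to us. Applied to Liu's proof, it would allow one to stop at the limit $\|Bx_n-Bp\|\to0$ in [8, (3.14)], but would keep the residual estimates leading there.

In this paper we combine the contraction estimate used in [11] with the standard telescoping inequality for projections found in [2, 4]. Neither ingredient is new. Our observation is that, under Liu's hypotheses, every common solution $p$ satisfies
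$$\|x_n-p\|\le K\|x_{n+1}-x_n\|$$
with $K$ independent of $n$, and that this yields the whole theorem. The residual estimates, the Cauchy argument and all three identifications of the limit become unnecessary.

## 2. Preliminaries

Let $P_C$ be the metric projection onto a nonempty closed convex set $C\subset H$. For $x\in H$ and $y\in C$ we have $\langle x-P_Cx,y-P_Cx\rangle\le0$, or equivalently
$$\|y-P_Cx\|^2\le\|y-x\|^2-\|P_Cx-x\|^2. \tag{2.1}$$

Two classical facts show that the implicit steps of the process can be carried out. They play no other role.

- If $M$ is maximal monotone and $\lambda>0$, then $J_{M,\lambda}=(I+\lambda M)^{-1}$ is single-valued and defined on all of $H$ [9].
- If $f$ satisfies (A1)–(A4), $r>0$ and $x\in H$, then exactly one $u\in H$ satisfies $f(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in H$ [3, 6].

The next lemma is the familiar contraction estimate (compare [11] and [8, Lemma 2.9]), in a form that covers both implicit steps.

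**Lemma 2.1.** *Let $G:H\to H$ be relaxed $(\mu,\nu)$-cocoercive and $s$-Lipschitz continuous, with $s>0$, and put $L=2(\nu-\mu s^2)/s^2$. If $t\ge0$ and $x,y,p\in H$ satisfy*
$$\langle x-y-t(Gx-Gp),\,y-p\rangle\ge0,$$
*then*
$$\|y-p\|^2\le\bigl(1-s^2t(L-t)\bigr)\|x-p\|^2.$$

*Proof.* The hypothesis says that $\|y-p\|^2\le\langle x-p-t(Gx-Gp),y-p\rangle$. By the Cauchy–Schwarz inequality and the two properties of $G$,
$$
\begin{aligned}
\|y-p\|^2&\le\|x-p-t(Gx-Gp)\|^2\\
&\le(1-2t\nu)\|x-p\|^2+(2t\mu+t^2)\|Gx-Gp\|^2\\
&\le\bigl(1-s^2t(L-t)\bigr)\|x-p\|^2.\qquad\square
\end{aligned}
$$

## 3. Main results

Write $T_{[n]}=T_{n\bmod N}$. Starting from $x_0\in H$ and $C_0=H$, with step sizes $r_n,\lambda_n>0$, Liu's process is
$$
\begin{cases}
y_n=J_{M,\lambda_n}(x_n-\lambda_nBx_n),\\[2pt]
f(u_n,y)+\langle Ay_n,y-u_n\rangle+\dfrac1{r_n}\langle y-u_n,u_n-y_n\rangle\ge0,\quad\forall y\in H,\\[2pt]
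z_n=\gamma_nu_n+(1-\gamma_n)T_{[n]}u_n,\\[2pt]
v_n=\alpha_nx_n+(1-\alpha_n)z_n,\\[2pt]
C_{n+1}=\{z\in C_n:\|v_n-z\|\le\|x_n-z\|\},\\[2pt]
x_{n+1}=P_{C_{n+1}}x_0.
\end{cases}\tag{$*$}
$$
We show first that passing from $x_n$ to $v_n$ reduces the distance to any solution by a fixed factor. The rest of the proof uses only the last two lines of $(*)$.

**Theorem 3.1.** *Let $H$ be a real Hilbert space. Suppose that $A:H\to H$ is relaxed $(\mu_1,\nu_1)$-cocoercive and $s_1$-Lipschitz, that $B:H\to H$ is relaxed $(\mu_2,\nu_2)$-cocoercive and $s_2$-Lipschitz, that $f:H\times H\to\mathbb R$ satisfies (A1)–(A4), and that $M:H\to2^H$ is maximal monotone. For $0\le i\le N-1$, let $T_i:H\to H$ be a $k_i$-strict pseudo-contraction. Put $k=\max_ik_i$ and $L_j=2(\nu_j-\mu_js_j^2)/s_j^2$ for $j=1,2$. Assume that*
$$F:=\bigcap_{i=0}^{N-1}F(T_i)\cap\Omega\cap VI(H,B,M)\ne\emptyset$$
*and that, for some constants $a,b,c,d,e$ and all $n$,*

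- (B1) $0\le\alpha_n\le a<1$;
- (B2) $0\le b\le r_n\le c\le L_1$;
- (B3) $0\le d\le\lambda_n\le e\le L_2$;
- (B4) $k\le\gamma_n\le1$,

*where $[b,c]\subset(0,L_1)$ or $[d,e]\subset(0,L_2)$. Then $F$ consists of one point, and the sequence $\{x_n\}$ generated by $(*)$ converges strongly to $P_Fx_0$.*

*Proof.* The numbers $\delta_1=s_1^2b(L_1-c)$ and $\delta_2=s_2^2d(L_2-e)$ are nonnegative, and at least one is positive. Choose $q\in[0,1)$ with $q^2\ge1-\max\{\delta_1,\delta_2\}$, and put $\theta=a+(1-a)q<1$. Fix any $p\in F$.

**Step 1.** *We show that $\|v_n-p\|\le\theta\|x_n-p\|$.*

We have $x_n-y_n-\lambda_nBx_n\in\lambda_nMy_n$ and $-\lambda_nBp\in\lambda_nMp$. Since $M$ is monotone,
$$\langle x_n-y_n-\lambda_n(Bx_n-Bp),\,y_n-p\rangle\ge0.$$
Take $y=p$ in the second line of $(*)$ and $y=u_n$ in (1.2). Adding the two inequalities and using (A2) gives
$$\langle y_n-u_n-r_n(Ay_n-Ap),\,u_n-p\rangle\ge0.$$
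By Lemma 2.1, (B3) and (B2),
$$\|y_n-p\|^2\le(1-\delta_2)\|x_n-p\|^2,\qquad\|u_n-p\|^2\le(1-\delta_1)\|y_n-p\|^2.$$
Hence $\|u_n-p\|\le q\|x_n-p\|$.

Put $h=u_n-T_{[n]}u_n$. Since $T_{[n]}p=p$, the definition of a strict pseudo-contraction gives $\|u_n-p-h\|^2\le\|u_n-p\|^2+k\|h\|^2$, that is, $2\langle u_n-p,h\rangle\ge(1-k)\|h\|^2$. As $z_n=u_n-(1-\gamma_n)h$, condition (B4) yields
$$\|z_n-p\|^2\le\|u_n-p\|^2-(1-\gamma_n)(\gamma_n-k)\|h\|^2\le\|u_n-p\|^2.$$
Therefore, by (B1),
$$\|v_n-p\|\le\bigl(\alpha_n+(1-\alpha_n)q\bigr)\|x_n-p\|\le\theta\|x_n-p\|. \tag{3.1}$$

**Step 2.** *We show that $x_n\to p$.*

The inequality $\|v_n-z\|\le\|x_n-z\|$ is equivalent to $2\langle z,x_n-v_n\rangle\le\|x_n\|^2-\|v_n\|^2$, and $z=p$ satisfies it by (3.1). By induction, each $C_n$ is closed and convex and contains $p$. Thus $x_n=P_{C_n}x_0$ is defined for all $n\ge0$, and $\|x_n-x_0\|\le\|p-x_0\|$.

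Since $x_{n+1}\in C_{n+1}$, the triangle inequality and (3.1) give
$$
\begin{aligned}
\|x_n-p\|&\le\|x_n-x_{n+1}\|+\|x_{n+1}-v_n\|+\|v_n-p\|\\
&\le2\|x_{n+1}-x_n\|+\theta\|x_n-p\|.
\end{aligned}
$$
Rearranging, and then applying (2.1) to $x_{n+1}\in C_n$, we get
$$\frac{(1-\theta)^2}{4}\|x_n-p\|^2\le\|x_{n+1}-x_n\|^2\le\|x_{n+1}-x_0\|^2-\|x_n-x_0\|^2.$$
The right-hand side telescopes, so
$$\sum_{n=0}^\infty\|x_n-p\|^2\le\frac{4}{(1-\theta)^2}\|x_0-p\|^2. \tag{3.2}$$
Hence $x_n\to p$. Since $p\in F$ was arbitrary and limits are unique, $F=\{p\}$ and $p=P_Fx_0$. $\square$

**Remark 1.** We read the step size conditions of [8, Theorem 3.1] as requiring both $[b,c]\subset(0,L_1)$ and $[d,e]\subset(0,L_2)$, since both inclusions are needed there to pass from (3.12) and (3.13) to (3.14). Theorem 3.1 contains that result and needs only one of the inclusions. It also drops the assumption $\sup_n\gamma_n<1$ and adds the estimate (3.2).

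**Remark 2.** The two inclusions cannot both be omitted. Take $H=\mathbb R$, $A=B=T_i=I$, $M=0$ and $f=0$, with $\mu_j=s_j=1$ and $\nu_j=2$. Then $L_1=L_2=2$ and $F=\{0\}$. If $r_n=\lambda_n=2$, then $y_n=-x_n$ and $u_n=z_n=v_n=x_n$. So $C_n=H$ and $x_n=x_0$ for all $n$, and the conclusion fails whenever $x_0\ne0$.

## References

[1] R. P. Agarwal, E. Soori and D. O'Regan, *A simple proof for the algorithms of relaxed $(u,v)$-cocoercive mappings and $\alpha$-inverse strongly monotone mappings*, Int. J. Nonlinear Anal. Appl. 12 (2021), no. 2, 327–333; arXiv:1802.02726.

[2] H. H. Bauschke and P. L. Combettes, *A weak-to-strong convergence principle for Fejér-monotone methods in Hilbert spaces*, Math. Oper. Res. 26 (2001), 248–264.

[3] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student 63 (1994), 123–145.

[4] J.-P. Chancelier, *A note on strong convergence to common fixed points of nonexpansive mappings in Hilbert spaces*, arXiv:0909.3393.

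[5] C. W. Combettes and S. Pokutta, *Complexity of linear minimization and projection on some sets*, arXiv:2101.10040.

[6] P. L. Combettes and S. A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal. 6 (2005), 117–136.

[7] Y. Haugazeau, *Sur les inéquations variationnelles et la minimisation de fonctionnelles convexes*, Thèse, Université de Paris, 1968.

[8] Y. Liu, *A hybrid projection method for relaxed cocoercive mappings and strictly pseudo-contractive mappings*.

[9] G. J. Minty, *Monotone (nonlinear) operators in Hilbert space*, Duke Math. J. 29 (1962), 341–346.

[10] C. H. J. Pang, *First order constrained optimization algorithms with feasibility updates*, arXiv:1506.08247.

[11] S. Saeidi, *Comments on relaxed $(\gamma,r)$-cocoercive mappings*, Int. J. Nonlinear Anal. Appl. 1 (2010), no. 1, 54–57; arXiv:0909.4291.

[12] E. Soori, D. O'Regan and R. P. Agarwal, *A simple proof for Imnang's algorithms*, arXiv:1907.08648.

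[13] S. Takahashi and W. Takahashi, *Strong convergence theorem for a generalized equilibrium problem and a nonexpansive mapping in a Hilbert space*, Nonlinear Anal. 69 (2008), 1025–1033.

[14] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. 341 (2008), 276–286.
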